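# One Long Step Makes Gradient Descent Converge Linearly for Logistic Regression on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient descent can converge linearly on the logistic loss without separable data, without a finite minimizer, and without learning rates that depend on the data. It suffices to run $T$ steps with learning rate $1$ and to raise a single one of these rates to $T^2$. On every dataset with normalized features this gives $f(x^T)-\inf f\le e^{-cT}$ for large $T$. We then determine, up to constant factors, all the linear rates that data-independent schedules can guarantee. Finally, we show that such a schedule must know $T$, and we give a parameter-free adaptive rule that converges linearly without knowing it.

## 1 Introduction

A logistic regression instance is of one of three kinds (Albert & Anderson, 1984). The loss may have a minimizer, or the data may be separable, or the data may be *quasi-separable*, meaning that the infimum is positive and is not attained. The third kind arises easily: it is enough that a noisy dataset has an indicator feature that occurs with only one label.

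Quasi-separable data is where the theory of first-order methods is weakest. Telgarsky (2012) proved that greedy coordinate descent with line search converges linearly in the first two cases but can need $\Omega(1/\varepsilon)$ iterations in the third. Mukherjee et al. (2013) found the same $1/\varepsilon$ behavior for the exponential loss. For gradient descent on general data, Ji & Telgarsky (2018) proved an error bound of $\widetilde O(1/T)$. The step sizes of Altschuler & Parrilo (2025) improve the exponent, but the bound remains polynomial.

Axiotis & Sviridenko (2023) used *multiplicative smoothness*, the fact that the Hessian is bounded in terms of the loss, to justify a learning rate proportional to $1/f(x)$. They reach $f(x)\le(1+\delta)f(x^*)+\varepsilon$ in a number of iterations proportional to $\delta^{-1}+\log(1/\varepsilon)$. When $\inf f>0$, their learning rate stays bounded and convergence to the infimum is again polynomial.

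Much faster rates are now known for separable data. They use large constant steps (Wu et al., 2024; Crawshaw & Liu, 2026; Gong & Li, 2026), adaptive steps (Zhang et al., 2025), or a predetermined increasing schedule (Kale et al., 2026). These analyses rely on the entire Hessian vanishing at infinity, which fails as soon as two examples conflict.

Closest to our setting, Davis et al. (2024) alternate short and long steps to follow a ravine of a degenerate function. They obtain local convergence in $O(\log^2(1/\varepsilon))$ steps, assuming a minimizer with fourth-order growth around it. On quasi-separable data there is no minimizer.

**Our work.** We ask whether learning rates alone can give linear convergence on *every* dataset, and whether they can be chosen before seeing the data. Both answers are yes.

The examples split into a non-separable *hard core*, whose loss has curvature $\mu$ at its minimizer, and a remainder that can be separated with margin $\gamma$ without affecting the core. After $\tau$ ordinary steps, the negative gradient has length $\Theta(1/\tau)$ and points in a direction that separates the remainder. Its component in the span of the core has length only $O(1/\tau^2)$. A learning rate between $T\tau$ and $T\tau^2$ therefore makes the loss of the remainder negligible for the rest of the run, while the damage to the core is repaired in $o(T)$ steps (Theorem 4.1).

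A more elaborate schedule, still independent of the data, reaches error $\varepsilon$ on $m$ examples in
$$\mathrm{poly}\Big(\frac{m}{\mu\gamma}\Big)+O\Big(\frac{\log^2(1/\mu)}{\sqrt\mu}\,\log\frac1\varepsilon\Big)$$
steps. The margin does not appear in the coefficient of $\log(1/\varepsilon)$. More generally, for nondecreasing $\rho$, a data-independent schedule can guarantee a decrease of $e^{-c\rho(\mu)T}$ for some $c>0$ **if and only if** $\int_0^{1/4}\rho(\lambda)\lambda^{-3/2}d\lambda<\infty$ (Theorems 4.2 and 4.4). To our knowledge, no linear rate was previously known for gradient descent on general quasi-separable data, even with adaptive learning rates.

**Table 1.** Gradient descent on arbitrary data. Only the dependence on the error is shown.

| Analysis | Learning rates depend on | Guarantee | Iterations |
|---|---|---|---|
| Ji & Telgarsky (2018) | nothing | $f\le\inf f+\varepsilon$ | $\widetilde O(1/\varepsilon)$ |
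| Altschuler & Parrilo (2025) | iteration number | $f\le\inf f+\varepsilon$ | $\widetilde O(\varepsilon^{-0.79})$ |
| Axiotis & Sviridenko (2023) | loss and gradient | $f\le(1+\delta)f(x^*)+\varepsilon$ | $\delta^{-1}+\log(1/\varepsilon)$ |
| Theorems 4.1 and 4.2 | iteration number and $T$ | $f\le\inf f+\varepsilon$ | $\log(1/\varepsilon)$ |
| Theorem 5.2 | gradients | $f\le\inf f+\varepsilon$ | $\log(1/\varepsilon)$ |

### 1.1 Anytime convergence

Often the number of iterations is not fixed beforehand. On separable data, Kale et al. (2026) give an infinite sequence of learning rates, depending only on the margin, with error $\exp(-\Omega(t^{1/3}))$ at every time $t$.

**Our work.** We prove that no single infinite sequence converges linearly on all datasets (Theorem 5.1). Feedback removes this obstacle. A rule that compares two gradients, and has no parameters, gives linear convergence of the whole sequence of iterates, with constants polynomial in $m$, $1/\mu$ and $1/\gamma$ (Theorem 5.2).

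## 2 Preliminaries

**Notation.** Norms are Euclidean and arithmetic is exact. A dataset consists of $a_1,\dots,a_m\in\mathbb R^n$ with $\|a_i\|\le1$, the labels being absorbed into the signs. We set
$$\ell(z)=\log(1+e^{-z}),\qquad f(x)=\frac1m\sum_i\ell(\langle a_i,x\rangle),\qquad \Delta(x)=f(x)-\inf f .$$
Gradient descent is $x^0=0$, $x^{t+1}=x^t-\eta_t\nabla f(x^t)$, with $\eta_t>0$. We write $g=\nabla f(x)$. A *unit step* leads from $x$ to $x^+=x-g$, and a superscript $+$ denotes a quantity evaluated at $x^+$.

**Smoothness and convexity.** Let $s(z)=-\ell'(z)=1/(1+e^z)$. Then
$$|\ell'''|\le\ell''=s(1-s)\le s\le\ell\le e^{-z},$$
and $e^{-z}\le2s(z)$ for $z\ge0$. In particular $\log\ell$, $\log s$ and $\log\ell''$ are $1$-Lipschitz. The function $f$ is convex, $1$-Lipschitz and $\frac14$-smooth. Hence $\|g\|^2\le\Delta(x)$, and unit steps satisfy the standard inequalities
$$f(x^+)\le f(x)-\tfrac12\|g\|^2,\qquad\|g^+\|\le\|g\|,\qquad\|x^+-y\|\le\|x-y\|\ \text{ if } f(y)\le f(x^+).\tag{1}$$

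**The hard core.** We recall the decomposition of Telgarsky (2012) and Ji & Telgarsky (2018). Let $J$ be the set of $i$ for which some $x$ has $\langle a_i,x\rangle>0$ and $\langle a_j,x\rangle\ge0$ for all $j$. The hard core $I$ is the complement of $J$. Split $f=f_I+f_J$ accordingly, keeping the factor $1/m$ in both parts. Let $S=\mathrm{span}\{a_i:i\in I\}$, and let $P$ and $Q$ be the orthogonal projections onto $S$ and $S^\perp$.

Summing one witness for each $i\in J$ gives a vector $w\in S^\perp$ with $\langle a_i,w\rangle>0$ on $J$. So, if $J\ne\emptyset$, the point of $\mathrm{conv}\{Qa_i:i\in J\}$ nearest to the origin is $\bar\gamma\bar v$ with $\bar\gamma>0$ and $\|\bar v\|=1$. It satisfies $\langle a_i,\bar v\rangle\ge\bar\gamma$ for all $i\in J$.

Every nonzero $y\in S$ has $\langle a_i,y\rangle<0$ for some $i\in I$. Otherwise $y$ plus a large multiple of $w$ would be a witness for an index in $I$. Thus $f_I$ has a unique minimizer $\bar x$ on $S$, its Hessian $H=\nabla^2f_I(\bar x)$ is positive definite on $S$, and $\inf f=f_I(\bar x)$.

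For $\mu\in(0,\frac14]$ and $\gamma\in(0,1]$, let $\mathcal D(\mu,\gamma,m)$ be the class of datasets with $m$ examples such that $H\succeq\mu P$ and, if $J\neq\emptyset$, $\bar\gamma\ge\gamma$. **Every dataset belongs to such a class.** We put $\kappa=m/(\mu\gamma)$.

## 3 Logistic Regression Analysis via Gradient Alignment

Fix a dataset in $\mathcal D(\mu,\gamma,m)$. In this section and in Appendix A, the symbols $O,\Omega,\Theta$ hide factors polynomial in $\kappa$. "Large" and "small" mean at least $\kappa^{C}$ and at most $\kappa^{-C}$, for a sufficiently large absolute constant $C$. At a point $x$ we write
$$u=Px-\bar x,\quad r=\|u\|,\quad p=\|Pg\|,\quad q=\|Qg\|,\quad s_i=s(\langle a_i,x\rangle),\quad h=\frac1m\sum_{i\in J}s_i .$$

**The two parts of the loss.** We apply multiplicative smoothness only to $f_J$. Since $-Qg=\frac1m\sum_{i\in J}s_iQa_i$, taking the inner product with $\bar v$ gives the first inequality in
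$$\gamma h\le q\le\|\nabla f_J\|\le h\le f_J\le\Delta,\qquad\|\nabla^2f_J\|\le h.\tag{2}$$
A move of length $\alpha$ changes $h$ and $f_J$ by a factor of at most $e^\alpha$. If $J\ne\emptyset$, then $h\ge e^{-\|x\|}/(2m)$.

For the core we use stability of the Hessian (Bach, 2010). As $\log\ell''$ is $1$-Lipschitz, $\nabla^2f_I(x)\succeq\mu e^{-r}P$. Integrating from $\bar x$ gives $\nabla f_I(x)=\bar Hu$ for a symmetric matrix $\bar H$, with
$$\frac{\mu}{1+r}P\preceq\bar H\preceq\frac14P,\qquad\|\bar H-H\|\le r,\qquad\frac{\mu r^2}{2(1+r)}\le\Delta-f_J\le\frac{r^2}8.\tag{3}$$
At $x=0$ this shows that $\|\bar x\|\le4/\mu$ and $\|\bar x\|=O(\sqrt{\Delta(0)})$. For a unit step it gives
$$r^+\le\Phi(r)+h,\qquad\text{where }\ \Phi(r)=r-\frac{\mu r}{1+r}.\tag{4}$$

**Unit steps settle the core.** Let $\varepsilon_0=(20\kappa)^{-2}$. Call a point *settled* if $\|g\|\le\varepsilon_0$ and $p\le11\kappa q^2$.

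**Lemma 3.1 (Small gradients).** *Suppose that $\|g\|\le\varepsilon_0$ at $x$.*

*(a) We have $r\le\frac12$, $\ \Delta\le3\|g\|/\gamma$, and $\langle a_i,x\rangle\ge0$ for all $i\in J$.*

*(b) We have $g^+=g-Bg-\zeta$, where $B$ is symmetric, $\frac\mu3P\preceq B\preceq\frac14P$, and $\|\zeta\|\le2q\|g\|/\gamma$.*

*(c) If $J\ne\emptyset$ and $N$ unit steps lead from $x$ to $y$, where $N\ge\frac8\mu(\|y\|+\log(2\kappa))$, then $y$ is settled.*

*Proof.* (a) By (2), $h\le\|g\|/\gamma\le1/(2m)$. So $s_i\le\frac12$ on $J$, the margins there are nonnegative, and $f_J\le2h$. Also
$$\frac{\mu r}{1+r}\le\|\nabla f_I\|\le\|g\|+h\le\frac{2\|g\|}\gamma\le\frac\mu{100}.$$
Hence $r\le\frac12$, and convexity gives $\Delta-f_J\le r\|\nabla f_I\|\le\|g\|/\gamma$.

(b) Average the Hessians of $f_I$ and $f_J$ along the step. On this segment $r\le1$ and $h$ is at most $2h(x)\le2q/\gamma$.

(c) By (b), $p^+\le(1-\frac\mu4)p+2q^2/\gamma$ and $q^+\ge(1-\frac\mu{100})q$. Together these give
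$$p^+-10\kappa(q^+)^2\le(1-\tfrac\mu4)(p-10\kappa q^2).$$
By (1) we may iterate, so $p\le10\kappa q^2+e^{-\mu N/4}$ at $y$. There $q\ge e^{-\|y\|}/(2\kappa)$, so $e^{-\mu N/4}\le q^2$. ∎

**The gradient aligns with the margin direction.** Suppose $J\ne\emptyset$, and set $d=-Qg/q$ and $\theta=q/h\in[\bar\gamma,1]$. Then $\langle d,\bar v\rangle\ge\bar\gamma/\theta$, so it suffices to show that $\theta$ approaches $\bar\gamma$. We use that $\theta$ is almost decreasing. This is a perturbed form of the dual descent property that Ji & Telgarsky (2021) found for separable data.

**Lemma 3.2 (Alignment).** *Let $J\ne\emptyset$, and let $z_0,\dots,z_K$ satisfy*
$$z_{k+1}=z_k+\alpha_k\big(d_k+O(\delta_k)\big),\qquad\alpha_k=\eta_kq_k,$$
*where $d_k,q_k,h_k$ are evaluated at $z_k$, each $\delta_k$ is small, and $\alpha_k,h_k=O(\delta_k)$. Then*
$$\tfrac{\gamma^2}2\eta_k\le h_{k+1}^{-1}-h_k^{-1}\le2\eta_k.\tag{5}$$
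*Let $E=\sum_{k<K}\alpha_k$ and $V=\sum_{k<K}\alpha_k\delta_k$. If $E\ge1$ and $r(z_K)\le1$, then*
$$\|d_K-\bar v\|^2=O\Big(V+\frac{1+\|z_0\|}E\Big).\tag{6}$$

*Proof.* Consider one move and drop its index. We have $(\log s)'=-(1-s)$, and $s_i=O(\delta)$ along the move for $i\in J$. So each such $s_i$ is multiplied by $1-\alpha\langle a_i,d\rangle+O(\alpha\delta)$. Since $\frac1m\sum_Js_i\langle a_i,d\rangle=q$, the new value of $h$ is
$$h'=h\big(1-\alpha\theta+O(\alpha\delta)\big).$$
Thus $1/h'-1/h=\eta\theta(\theta+O(\delta))$, which gives (5).

The vector $-Qg=qd$ changes by $w=-\frac\alpha m\sum_Js_i\langle a_i,d\rangle Qa_i+O(\alpha\delta h)$. Using $\|qd+w\|\le q+\langle w,d\rangle+\|w\|^2/(2q)$ and then Cauchy–Schwarz,
$$q'\le q-\frac\alpha m\sum_Js_i\langle a_i,d\rangle^2+O(\alpha\delta h)\le q\big(1-\alpha\theta+O(\alpha\delta)\big).$$
Therefore $\theta'\le\theta+O(\alpha\delta)$, and so $\theta_k\ge\theta_K-O(V)$ for all $k$. As $h_0\le1$ and $E\ge 1$,
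$$\log(1/h_K)\ge\sum_{k<K}\alpha_k\theta_k-O(V)\ge E\big(\theta_K-O(V)\big).$$

For an upper bound, recall that $\bar\gamma\bar v$ is a convex combination of the $Qa_i$. Some $i\in J$ therefore has $\langle a_i,z_K\rangle\le\bar\gamma\|z_K\|+\|Pz_K\|$. Here $\|Pz_K\|=O(1)$ and $\|z_K\|\le\|z_0\|+E+O(V)$. Hence
$$\log(1/h_K)\le\bar\gamma E+O(1+\|z_0\|+V).$$
Comparing the two bounds, and using $\|d_K-\bar v\|^2\le2(\theta_K-\bar\gamma)/\gamma$, proves (6). ∎

**Lemma 3.3 (Constant learning rate).** *Let $J\neq\emptyset$ and take unit steps from $0$. For large $t$, the point $x^t$ is settled, $h_t^{-1}\ge\gamma^2t/4$, and $\|x^t\|=O(\log t)$. Moreover, as $t\to\infty$, uniformly over datasets with given $\kappa$, we eventually have $h_t^{-1}\le3t$, and $d_t\to\bar v$.*

*Proof.* By (1), $\sum_t\|g_t\|^2\le2$, so $\|g_t\|\le\sqrt{2/t}$ and $\|x^t\|\le\sqrt{2t}$. Apply Lemma 3.1(c) to the last $\lfloor t/2\rfloor$ steps. It shows that $x^t$ is settled for all $t\ge t_0$, where $t_0=O(1)$.

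From then on Lemma 3.2 applies with $\eta_t=1$ and $\alpha_t=\delta_t=q_t$. Summing (5) gives
$$\tfrac{\gamma^2}2(t-t_0)\le h_t^{-1}\le2t+2me^{\sqrt{2t_0}}.$$
This proves both bounds on $h_t$. It also gives $\|g_t\|=O(1/t)$, and hence $\|x^t\|=O(\log t)$.

Finally, apply (6) between the times $\lceil\log t\rceil$ and $t$. Once $t$ exceeds a function of $\kappa$, we have $V=O(1/\log t)$, $\|z_0\|=O(\log\log t)$ and $E=\Omega(\log t)$. ∎

## 4 Data-independent learning rates

A *schedule* assigns to each horizon $T$ a list of $T$ positive learning rates, and $x^T$ denotes the last iterate of that run. Our first theorem turns Lemma 3.3 into a schedule. The proofs for this section are in Appendix A.

**Theorem 4.1 (One long step).** *Let $\tau$ and $\eta$ be functions of $T$ with $\tau=o(T)$, $\ T\tau=o(\eta)$ and $\eta=o(T\tau^2)$. For example, take $\tau=\lceil T^{2/3}\rceil$ and $\eta=T^2$. Use learning rate $\eta$ at iteration $\tau$ and learning rate $1$ at all others. Then there is a threshold $T_1(\kappa)$ such that, on every dataset in $\mathcal D(\mu,\gamma,m)$,*
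$$\Delta(x^T)\le e^{-2\mu T}\Delta(0)\qquad\text{for all }T\ge T_1(\kappa).$$

The threshold given by our proof is not polynomial in $\kappa$, because unit steps align the gradient only at a logarithmic rate. Algorithm 1 fixes this with a warm-up. It also speeds up the final phase using Chebyshev learning rates, an idea that goes back to Young (1953).

Its input is a nondecreasing function $\rho:(0,\frac14]\to[0,\infty)$, not identically zero, which specifies the desired rate at each curvature. Put
$$Z=\sum_{j\ge1}2^j\rho(4^{-j}).$$
By monotonicity, $Z<\infty$ if and only if $\int_0^{1/4}\rho(\lambda)\lambda^{-3/2}d\lambda<\infty$.

> **Algorithm 1: Data-independent schedule** (for $T\ge576$ and $Z<\infty$)
>
> Let $b=\lfloor T^{1/12}\rfloor$, $\ K=b^3$ and $\eta_k=b^4(1+b^{-2})^k$.
>
> 1. Take $b^6$ unit steps.
> 2. For $k=0,\dots,K-1$, take one step with learning rate $\eta_k$ and then $b^2$ unit steps.
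> 3. Take one step with learning rate $T^2b^2\eta_K$.
> 4. Take as many unit steps as make the total length of the schedule $T$.
> 5. For each $j\ge1$ with $N_j:=2^{j+2}\le\sqrt T$, run $n_j=\lfloor T\rho(4^{-j})/(8Z)\rfloor$ copies of *block* $j$. This block consists of the learning rates $1/\sin^2\frac{i\pi}{2N_j}$ for $i=1,\dots,N_j-1$.

Phases 1–3 take at most $4\sqrt T$ steps and Phase 5 takes at most $T/2$. So Phase 4 has at least $T/3$ steps.

**Theorem 4.2 (Achievable rates).** *There is an absolute constant $C$ such that the following holds whenever $Z<\infty$. On every dataset in $\mathcal D(\mu,\gamma,m)$, Algorithm 1 satisfies*
$$\Delta(x^T)\le\exp\Big(-\frac{\rho(\mu)}{8Z}\,T\Big)\Delta(0)\qquad\text{for all }T\ge\kappa^C.$$

Choosing $\rho(\lambda)=\sqrt\lambda/\log^2(1/\lambda)$, or $\rho(\lambda)=\mathbf 1[\lambda\ge\mu]$, gives the following.

**Corollary 4.3.** *A single schedule reaches $\Delta(x^T)\le\varepsilon$ on every dataset once*
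$$T\ge\kappa^C+C\mu^{-1/2}\log^2(1/\mu)\log(1/\varepsilon).$$
*If the schedule may depend on $\mu$, the factor $\log^2(1/\mu)$ can be dropped.*

The condition $Z<\infty$ is also necessary, even if arbitrary thresholds are allowed.

**Theorem 4.4 (Unachievable rates).** *Suppose that a schedule and a constant $c>0$ have the following property. For every $(\mu,\gamma,m)$ there is $T_0$ such that $\Delta(x^T)\le e^{-c\rho(\mu)T}\Delta(0)$ for all $T\ge T_0$ and all datasets in $\mathcal D(\mu,\gamma,m)$. Then $Z<\infty$.*

For example, the rate $\sqrt\mu/\log^{1.01}(1/\mu)$ is achievable up to a constant, and the rate $\sqrt\mu/\log(1/\mu)$ is not. The integral condition comes from the theory of fast decreasing polynomials (Ivanov & Totik, 1990), and the obstruction is already present for quadratics. Theorem 4.2 shows that the lack of a minimizer creates no further obstruction.

Note that $\mu$ can be exponentially small in $\|\bar x\|$. If a constant relative error is acceptable, the bound of Axiotis & Sviridenko (2023) may then be the better one.

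## 5 Anytime learning rates

The schedules above depend on $T$. The next theorem shows that they must. The proofs for this section are in Appendix B.

**Theorem 5.1 (The horizon is necessary).** *For every infinite sequence of positive learning rates, there is a dataset with $n=1$ and $m\le3$ on which $\Delta(x^t)$ is not $O(e^{-ct})$ for any $c>0$.*

We therefore let the learning rate react to the gradient. Like the method of Davis et al. (2024), Algorithm 2 alternates short and long steps. It takes a long step when a unit step would barely change the gradient. The length of that step is proportional to the logarithm of the inverse target accuracy, so a bounded number of long steps doubles the number of correct digits.

> **Algorithm 2: Parameter-free gradient descent**
>
> Start at $x=0$. For each *epoch* $L=1,2,4,8,\dots$, set $k=1$ and repeat the following while $g=\nabla f(x)$ has $\|g\|>e^{-2L}$.
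>
> 1. Call $x$ *flat* if $\|\nabla f(x-g)-g\|\le\|g\|^{3/2}$.
> 2. If $x$ is flat and $k\le e^L$, take the long step $x\leftarrow x-\alpha_k\,g/\|g\|$, where $\alpha_k=L/(60\log_2(2k))$, and increase $k$ by one.
> 3. Otherwise take the unit step $x\leftarrow x-g$.
>
> If $g=0$, the algorithm stays at $x$.

**Theorem 5.2 (Anytime linear convergence).** *There is an absolute constant $C$ such that, on every dataset in $\mathcal D(\mu,\gamma,m)$ and for every $\varepsilon\in(0,1)$, Algorithm 2 satisfies $\Delta(x^t)\le\varepsilon$ for all*
$$t\ge\kappa^C+\frac{C\log(2/\gamma)}{\mu\gamma^2}\log\frac1\varepsilon .$$
*Each iteration uses at most two gradient evaluations.*

## 6 A Worked Example

Take the examples $(1,0)$, $(-1,0)$ and $(0,1)$. The first coordinate stays at $0$. The second follows $y\leftarrow y+\eta_ts(y)/3$, and $\Delta=\ell(y)/3$.

Suppose all learning rates are at most $M$, where $M\ge1$. Every step increases $y$ by at most $M$, and by at most $1/T$ once $y\ge\log(MT)$. So $y^T\le\log(MT)+M+1$, and
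$$\Delta(x^T)\ge\frac{e^{-M-1}}{6MT}.$$
Bounded learning rates thus give error $\Omega(1/T)$, however they are chosen, and error $e^{-cT}$ requires a learning rate of order $T$. Theorem 4.1 allows $\eta=T\tau^{3/2}$ with $\tau$ growing arbitrarily slowly. It therefore uses the fewest possible long steps, and their size is optimal up to an arbitrarily slowly growing factor.

## A Missing Proofs from Section 4

Let $D=\sqrt{\Delta(0)}\le1$. If $J\ne\emptyset$, then $D^2\ge(\log2)/m$.

If $J=\emptyset$, we use three consequences of (3) and (4). Initially $r=O(D)$. The first $t$ unit steps multiply $r$ by at most $e^{-\Omega(t)}$. Afterwards, unit steps do not increase $r$, and a step with learning rate $\eta$ multiplies it by at most $1+\eta$.

### A.1 Proof of Theorem 4.1

All limits are uniform for given $\kappa$, and the hypotheses force $\tau\to\infty$. We claim that $r(x^{\tau+1})=o(T)D$, and that $f_J\le\xi:=e^{-\omega(T)}D^2$ within distance $T$ of $x^{\tau+1}$.

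If $J=\emptyset$, the claim follows from $(1+\eta)e^{-\Omega(\tau)}=o(T)$. Otherwise, by Lemma 3.3, the long step moves by $\Lambda d_\tau$ with $\Lambda=\Theta(\eta/\tau)=\omega(T)$, plus a vector in $S$ of length $O(\eta/\tau^2)=o(T)$. Before the step, $r\le\frac12$ and the margins on $J$ are nonnegative. Since $d_\tau\to\bar v$, these margins become at least $\gamma\Lambda/2-o(T)$. This proves the claim.

Unit steps have length at most $1$, so $h\le f_J\le\xi$ for the rest of the run. The map $\Phi$ is increasing and $1$-Lipschitz. By (4), $r(x^T)$ therefore exceeds the result of applying $\Phi$ to $r(x^{\tau+1})$ a total of $T-\tau-1$ times by at most $T\xi$.

While $r\ge1$, the map $\Phi$ subtracts at least $\mu/2$, and this lasts $o(T)$ steps. For $r\le1$ we have both $\Phi(r)\le(1-\frac\mu2)r$ and $\Phi(r)\le(1-\mu)(1+r)r$. By the first bound, the factors $1+r$ in the second have product at most $e^{2/\mu}$. Hence $r(x^T)\le(1-\mu)^Te^{o(T)}D$. The theorem follows from $\Delta\le r^2/8+\xi$ and $1-\mu\le e^{-\mu-\mu^2/2}$. ∎

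### A.2 Main lemma on the warm-up

**Lemma A.1.** *For large $T$, the point reached after Phase 3 has $r\le1$ and $r=O(D)$. Within distance $T$ of this point, $f_J\le\xi:=e^{-T^{3/2}}D^2$.*

*Proof.* Suppose $J=\emptyset$. Phase 1 multiplies $r$ by at most $e^{-\Omega(b^6)}$. Since $\eta_k\le b^4e^b$, Phases 2 and 3 multiply it by at most $e^{O(b^4)}$, and we are done.

Now let $J\ne\emptyset$. Let $z_k$ be the point reached after $k$ rounds of Phase 2. We show by induction that
$$z_k\text{ is settled}\qquad\text{and}\qquad h_k^{-1}\ge\gamma^2b^2\eta_k/4.\tag{7}$$
Lemma 3.3 gives this for $k=0$, together with $\|z_0\|=O(\log b)$.

Assume (7) up to $k$. Then $\alpha_k=\eta_kq_k=O(b^{-2})$ and $h_k=O(b^{-6})$. The first step of the next round moves by $\alpha_kd_k$, plus a vector in $S$ of length $O(\alpha_kq_k)$. It at most doubles $h$. It changes $\nabla f_I$, whose norm was at most $\|g\|+h=O(q_k)$, by $O(\alpha_kq_k)$. So the new gradient has norm $O(q_k)\le\varepsilon_0$.

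By (1), the following $b^2$ unit steps move by $O(b^2q_k)$. This is $O(\alpha_kb^{-2})$, because $\eta_k\ge b^4$. Thus
$$z_{k+1}=z_k+\alpha_k\big(d_k+O(b^{-2})\big).$$
Since $b^2(\eta_{k+1}-\eta_k)=\eta_k$, inequality (5) gives the second part of (7) for $k+1$. Also $\|z_{k+1}\|=O(\log b+Kb^{-2})=O(b)$, so Lemma 3.1(c) with $N=b^2$ gives the first part.

For large $b$ we have $\log(1/h_0)=O(\log b)\le b/8$ and $\eta_K\ge e^{b/2}$. Summing (5) gives $h_K^{-1}\le h_0^{-1}+2b^2\eta_K\le3b^2\eta_K$. Together with (7),
$$q_K=\Theta\big(1/(b^2\eta_K)\big)\qquad\text{and}\qquad q_K\le h_K\le e^{-b/2}.$$
In Lemma 3.2 we have $V=O(Kb^{-4})=O(1/b)$ and $2E\ge\|z_K-z_0\|\ge\log(h_0/h_K)\ge3b/8$. So $\|d_K-\bar v\|^2=O(\log b/b)\le\gamma^2/4$.

Phase 3 moves by $\Lambda d_K$ with $\Lambda=\Theta(T^2)$, plus a vector in $S$ of length $O(\Lambda q_K)\le\frac12$. By Lemma 3.1(a), afterwards $r\le1=O(D)$, and every margin on $J$ is at least $\gamma\Lambda/2-1$. Within distance $T$ we therefore have $f_J\le e^{-\gamma\Lambda/2+T+1}\le\xi$. ∎

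### A.3 Proof of Theorem 4.2

By Lemma A.1, $f_J\le\xi$ holds as long as all steps after Phase 3 have length at most $1$. In Phase 4, (4) gives $r^+\le(1-\frac\mu2)r+\xi$. That phase therefore ends with $r\le e^{-\mu T/7}D$.

Consider a block with $N=N_j$. Its learning rates are at most $N^2\le T$. Writing $\lambda=\sin^2(\phi/2)$, its polynomial is
$$\chi_N(\lambda)=\prod_{i=1}^{N-1}\Big(1-\frac{\lambda}{\sin^2(i\pi/2N)}\Big)=\frac{\sin N\phi}{N\sin\phi}.$$
Indeed, both sides are polynomials in $\lambda$ with the same degree, the same roots and the same value at $0$. On $(0,\frac14]$ we have $\sin\phi\ge\sqrt\lambda$, so $|\chi_N(\lambda)|\le\min\{1,1/(N\sqrt\lambda)\}$.

Let $j_*$ satisfy $4^{-j_*-1}<\mu\le4^{-j_*}$. Block $j_*$ is used when $T$ is large. On $S$, the norm of $\chi_N(H)$ is at most $c$, where $c=\frac12$ for block $j_*$ and $c=1$ for the others.

We now bound the nonlinear terms. Let $R=r+\sqrt\xi$ and $W=(1+T)^{\sqrt T}$. By (2) and (3), while $f_J\le\xi$ we have $\|g\|\le R$, and a step with learning rate $\eta\le T$ replaces $u$ by
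$$u-\eta Hu+\eta\zeta,\qquad\|\zeta\|\le r^2+\xi\le R^2 .$$
Suppose a block starts with $R\le e^{-\mu T/8}$. Each step multiplies $R$ by at most $1+T$. So throughout the block this quantity is at most $WR$, and steps have length at most $TWR\le1$. There are fewer than $\sqrt T$ error terms. Each has norm at most $TW^2R^2$ and is amplified by at most $W$. For large $T$, the block therefore ends with
$$r'\le cr+T^{3/2}W^3R^2\le cr+R/T\le(1+2/T)\,cr+\sqrt\xi .$$

There are at most $T$ blocks. By induction, at the end of any block by which $l$ copies of block $j_*$ have been run,
$$r\le e^2\big(2^{-l}e^{-\mu T/7}D+T\sqrt\xi\big).$$
This bound also maintains the hypothesis $R\le e^{-\mu T/8}$. At the end, $l=n_{j_*}\ge T\rho(\mu)/(8Z)-1$. Since $\rho(\mu)\le Z$, the terms involving $\xi$ are negligible, and $\Delta\le r^2/8+\xi$ proves the theorem. ∎

### A.4 Proof of Theorem 4.4

Let $\Pi_T(\lambda)=\prod_{t<T}(1-\eta_t\lambda)$, using the learning rates for horizon $T$. Given $\lambda\in(4^{-j-1},4^{-j}]$ with $j\ge1$, consider the one-dimensional dataset $\{2\sqrt\lambda,\,-2(1-\delta)\sqrt\lambda\}$.

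As $\delta\downarrow0$, its minimizer is nonzero and tends to $0$, and its curvature tends to $\lambda$. So it eventually lies in $\mathcal D(4^{-j-1},1,2)$. For fixed $T$ all iterates tend to $0$, and (3) gives $\Delta(x^T)/\Delta(0)\to\Pi_T(\lambda)^2$.

Fix $\lambda_0\in(0,\frac14)$. The interval $[\lambda_0,\frac14]$ involves finitely many $j$, so for some $T$,
$$2\log|\Pi_T(\lambda)|\le-cT\rho(\lambda/4)\qquad\text{for all }\lambda\in[\lambda_0,\tfrac14].\tag{8}$$

We use two standard facts (Saff & Totik, 1997, Chapter I). If $Y$ has the arcsine distribution on $[A,B]\subset(0,\infty)$, then
$$\mathbb E\log|Y-\eta|\ge\log\frac{B-A}4\ \ \text{for all real }\eta,\qquad\mathbb E\log Y=2\log\frac{\sqrt A+\sqrt B}2 .$$
Take $[A,B]=[4,1/\lambda_0]$ and $\lambda=1/Y$. Then for every $\eta$,
$$\mathbb E\log|1-\eta\lambda|\ge-\log\frac{1+2\sqrt{\lambda_0}}{1-2\sqrt{\lambda_0}}.$$
The density of $\lambda$ on $[\lambda_0,\frac14]$ is
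$$\frac1{\pi\lambda^2\sqrt{(1/\lambda_0-1/\lambda)(1/\lambda-4)}}\ge\frac{\sqrt{\lambda_0}}{\pi\lambda^{3/2}}.$$
Taking expectations in (8) gives
$$c\int_{\lambda_0}^{1/4}\frac{\rho(\lambda/4)}{\lambda^{3/2}}\,d\lambda\le\frac{2\pi}{\sqrt{\lambda_0}}\log\frac{1+2\sqrt{\lambda_0}}{1-2\sqrt{\lambda_0}}.$$
The right side tends to $8\pi$ as $\lambda_0\to0$. Hence $Z<\infty$. ∎

## B Missing Proofs from Section 5

### B.1 Proof of Theorem 5.1

Suppose that $(\eta_t)$ gives linear convergence on all datasets with $n=1$ and $m\le3$.

**Some learning rates are exponentially large.** On the dataset $\{1\}$, linear convergence means that $x^t\ge3ct$ eventually, for some $c>0$. Then $x^{t+1}-x^t\le\eta_te^{-3ct}$. Since $x^t\to\infty$, we must have $\eta_t\ge e^{2ct}$ for all $t$ in an infinite set $\mathcal T$.

**The error is bounded below by a polynomial.** Consider the datasets $\{a,a,-a\}$, and put $\lambda=2a^2/9\in(0,\frac29]$. The error $y_t=ax^t-\log2$ satisfies
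$$y_{t+1}=y_t-\eta_t\lambda\varphi(y_t),\qquad\varphi(y)=\tfrac92\big(\tfrac13-s(y+\log2)\big)=y+O(y^2).$$
Each $y_t$ is a real-analytic function of $\lambda\in\mathbb R$ that equals $-\log2$ at $\lambda=0$. So for almost every $\lambda$, no $y_t$ vanishes.

The set of $\lambda\in(0,\frac29]$ with $|1-\eta_t\lambda|<t^{-2}$ has measure $O(t^{-2})$. By Borel–Cantelli, almost every $\lambda$ lies in only finitely many of these sets. Call $\lambda$ *good* if it has both properties.

For good $\lambda$ we eventually have $\eta_t\lambda/|1-\eta_t\lambda|\le1+t^2$, and so
$$y_{t+1}=y_t(1-\eta_t\lambda)\big(1+O(t^2|y_t|)\big).$$
By assumption $y_t$ decays exponentially, so $\sum_tt^2|y_t|<\infty$. Let $\Pi_t(\lambda)=\prod_{k<t}(1-\eta_k\lambda)$. It follows that there is $c_\lambda>0$ with $|y_t|\ge c_\lambda|\Pi_t(\lambda)|$ for all large $t$.

**The polynomial cannot be small everywhere.** We use the Remez inequality (Borwein & Erdélyi, 1995, Section 5.1). If a polynomial of degree $t$ is bounded in absolute value by $M$ on all but a fraction $\sigma$ of an interval, then it is bounded by $M\big(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\big)^t$ on the whole interval.

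Choose $\sigma>0$ with $\frac{1+\sqrt\sigma}{1-\sqrt\sigma}<e^c$. Since $\Pi_t(0)=1$, for each $t\ge1$ we have $|\Pi_t|>e^{-ct}$ on at least a fraction $\sigma$ of $[0,\frac29]$. The points for which this happens for infinitely many $t\in\mathcal T$ therefore have positive measure, and one of them is good. Along those $t$,
$$|y_{t+1}|\ge c_\lambda(\lambda e^{2ct}-1)e^{-ct}\to\infty,$$
which is a contradiction. ∎

### B.2 Lemmas on the two kinds of step

**Lemma B.1 (The flatness test).** *Let $0<\|g\|\le\varepsilon_0$. If $x$ is flat, then $p\le\frac6\mu\|g\|^{3/2}$ and $q\ge\|g\|/2$. Otherwise $p\ge\|g\|^{3/2}$ and $p^+\le(1-\frac\mu5)p$.*

*Proof.* In Lemma 3.1(b) we have $\|\zeta\|\le\frac\mu{10}\|g\|^{3/2}$, because $\sqrt{\varepsilon_0}\le\mu\gamma/20$.

If $x$ is flat, then $\frac\mu3p\le\|Bg\|\le2\|g\|^{3/2}$. This gives the bound on $p$. It also gives $p\le0.3\|g\|$, so $q\ge\|g\|/2$.

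If $x$ is not flat, then $p/4\ge\|Bg\|\ge(1-\frac\mu{10})\|g\|^{3/2}$. So $p\ge\|g\|^{3/2}$, and $p^+\le(1-\frac\mu3+\frac\mu{10})p$. ∎

**Lemma B.2 (Long step).** *Let $x$ be flat with $0<\|g\|\le\varepsilon_0$, and let $0<\Delta(y)\le\Delta(x)$. Then $x'=x-\alpha g/\|g\|$ satisfies*
$$\|x'-y\|^2\le\|x-y\|^2-\alpha\log\frac{\Delta(x)}{\Delta(y)}+\alpha^2 .$$

*Proof.* Let $\Lambda=\log(\Delta(x)/\Delta(y))$ and $y'=y+\Lambda Qg/q$. Moving from $y$ to $y'$ leaves $f_I$ unchanged and multiplies $f_J$ by at most $e^\Lambda$. So $f(y')\le f(x)$, and convexity gives $\langle g,x-y'\rangle\ge0$. Hence $\langle g,x-y\rangle\ge\Lambda q\ge\Lambda\|g\|/2$. Now expand the square. ∎

### B.3 Proof of Theorem 5.2

Here $O$ hides only absolute constants. Let $L_0=C_0\log\kappa$ for a sufficiently large constant $C_0$.

**Early epochs.** The epochs with $L<L_0$ contain $O(e^{L_0})$ long steps, each of which increases $f$ by at most $L_0$. Each of their unit steps decreases $f$ by at least $e^{-4L_0}/2$. Since $f\ge0$, these epochs take $O(L_0e^{5L_0})=\kappa^{O(1)}$ steps in total.

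**A potential inequality.** Fix an epoch with $L\ge L_0$. It starts with $\|g\|\le e^{-L}$, and so with $\Delta\le e^{-0.9L}$ by Lemma 3.1(a). Note that $\Delta\le e^{-L/5}$ implies $\|g\|\le\varepsilon_0$.

Let $z_k$ be the point from which the $k$-th long step is taken, and let $\psi_k=\log\Delta(z_k)$. Suppose that $\log\Delta(y)\le\psi_k\le-L/5$ for $j\le k\le K$. By (1), the unit steps between $z_j$ and $z_K$ do not increase the distance to $y$. Summing Lemma B.2 gives
$$\sum_{k=j}^K\alpha_k\big(\psi_k-\log\Delta(y)\big)\le\|z_j-y\|^2+\sum_{k=j}^K\alpha_k^2.\tag{9}$$

**The error stays small.** We show that $\psi_k\le-L/2$ for all $k$, and that every iterate of the epoch has $\Delta\le e^{-L/5}$.

First suppose $\psi_k\le-L/2$. At $z_k$ we have $\|g\|\le2q\le2e^{-L/2}$. By Lemma B.1, the long step moves $Px$, and hence changes $f_I$, by at most $\frac L\mu e^{-L/4}$. It multiplies $f_J$ by at most $e^{L/60}$. So it ends with
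$$\Delta\le e^{L/60-L/2}+\tfrac L\mu e^{-L/4}\le e^{-L/5},$$
and the unit steps that follow preserve this bound.

We now argue by induction, starting from $\psi_1\le-0.9L$. Assume $\psi_k\le-L/2$ for all $k<K$. Then $\psi_K\le-L/5$, so (9) is available up to $K$. We compare suffixes of the sequence, in the manner of Shamir & Zhang (2013).

Splitting the sum at $k=\sqrt K$ gives
$$\frac1K\sum_{k\le K}\alpha_k^2\le\Big(4+\frac{\log_2^2(2K)}{\sqrt K}\Big)\alpha_K^2\le11\alpha_K^2 .$$
As $\alpha_k$ is decreasing, the same bound holds for the average over any suffix.

Let $\psi^{(l)}$ be the minimum of the last $\min\{l,K\}$ terms of $\psi_1,\dots,\psi_K$. For $l<K$, let $j$ attain $\psi^{(2l)}$. If $j>K-l$, then $\psi^{(l)}=\psi^{(2l)}$. Otherwise (9) with $y=z_j$ gives
$$l\,\alpha_K\big(\psi^{(l)}-\psi^{(2l)}\big)\le22\,l\,\alpha_K^2 .$$
Summing over the powers of two $l<K$, we obtain
$$\psi_K\le\psi_1+22\alpha_K\log_2(2K)\le-0.9L+\tfrac{22}{60}L\le-L/2 .$$

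**There are few long steps.** If $J=\emptyset$, Lemma B.1 shows that no iterate is flat. Otherwise, suppose $K\ge1$ long steps are taken, and let $y=\bar x+Qz_1+(6L/\gamma)\bar v$. By Lemma 3.1(a), $\|z_1-y\|\le7L/\gamma$ and $\Delta(y)=f_J(y)\le e^{-5L}$. On the other hand $\psi_k\ge-4L$, because $\Delta\ge\|g\|^2>e^{-4L}$ until the epoch ends.

So (9) and $\alpha_k\le L/60$ give
$$K\alpha_K\le\sum_{k\le K}\alpha_k\le50L/\gamma^2.$$
Hence $K=O(\gamma^{-2}\log(2/\gamma))$. In particular the cap $k\le e^L$ is never reached.

**There are few unit steps.** Every unit step of the epoch therefore starts at a point that is not flat. By Lemma B.1, it starts with $e^{-3L}\le p\le1$ and multiplies $p$ by at most $1-\mu/5$. So at most $15L/\mu+1$ unit steps occur in a row, and the epoch has length $O\big(L\log(2/\gamma)/(\mu\gamma^2)\big)$.

All iterates in epochs with $L\ge\max\{L_0,5\log(1/\varepsilon)\}$ have $\Delta\le\varepsilon$. Summing the lengths of the earlier epochs, over which $L$ doubles, proves the theorem. ∎
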